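\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amsfonts}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}{\operatorname{av}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Size-Free Policy Improvement Bounds and a Linear-Time\\ Approximation Scheme for Queueing Networks in Heavy Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy improvement bounds justify trust-region methods one step at a time. They do not show that a nearly optimal policy for a large system can be found at a reasonable cost. We prove that it can be for heavily loaded multiclass queueing networks of any size and topology, provided that route lengths and ratios of parameters are bounded. We give a two-sided policy improvement bound for the long-run average cost whose penalty coefficient depends neither on the number of classes $K$ nor on the load. If all loads are at most $1-\delta$ and $\delta\le\mathrm{poly}(\epsilon)$, then $\mathrm{poly}(1/\epsilon)$ improvement steps yield a policy whose cost is within $\epsilon K/\delta$ of the optimum over all policies. The policy is decentralized, and for fixed $\epsilon$ each of its decisions takes $O(K)$ operations. When a fixed fraction of the stations are bottlenecks, this is a linear-time $(1+\epsilon)$-approximation scheme.
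\end{abstract}

\section{Introduction}

In \cite{Kakade2002} and \cite{Schulman2015} policy optimization was built on one type of inequality. The performance of a new policy is bounded by a linear surrogate, computed under the old policy, together with a penalty for the distance between the two. Optimizing the bound gives a safe step, and trust region policy optimization (TRPO) is a practical version of this step. In \cite{Dai2021} Dai and Gluzman replaced the effective horizon in the penalty of \cite{Achiam2017} by an ergodicity coefficient, so that the bound survives the passage to long-run averages. In \cite{Dai2022} they used a related bound to motivate policy optimization for multiclass queueing networks, with strong numerical results on networks too large for dynamic programming.

These bounds leave open the question behind such experiments. Can policy improvement reach a nearly optimal policy for a large, heavily loaded network, with an effort that grows only moderately with its size? The penalty depends on the mixing of a policy that has not yet been computed. The bound says nothing about global optimality. Moreover, an exact step must update a table whose dimension is the number of job classes. Some restriction is to be expected, since exact optimal control of closed queueing networks is EXP-complete \cite{Papadimitriou1999}.

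Recent studies settle parts of the question. Convergence rates for finite average-reward Markov decision processes (MDPs) are given in \cite{Lee2026,Arda2026}. In \cite{Grosof2024,Murthy2024} natural policy gradient is shown to converge on countable state spaces, from a MaxWeight initial policy or within a uniformly stable class, given exact or approximate values at all states. The scalable methods in \cite{Qu2022,Wang2026} come with guarantees of local optimality. Heavy-traffic theory provides explicit asymptotically optimal policies when there is effectively one bottleneck \cite{Ata2005,Dai2008}. With many bottlenecks it leads to a Brownian control problem with one dimension per bottleneck \cite{Harrison1988,Harrison1997,Budhiraja2012}. In high dimension that problem has been attacked numerically \cite{Ata2024}. We know of no polynomial-time $(1+\epsilon)$-approximation for networks with an unbounded number of interacting bottlenecks.

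In this paper we obtain one, for networks with bounded route lengths and bounded ratios of parameters. The number of improvement steps, the work per station, the communication radius, and the load above which the guarantee applies are all independent of the size and topology of the network. The result rests on three observations. First, we describe a policy by the queue lengths it aims for, as a function of past noise. In these coordinates the average cost has a convex proxy, and no mixing coefficient enters the improvement bound. Second, targets that violate capacity a little on average can be repaired locally, so that \emph{every} station is stable. Third, any policy can be imitated at almost no extra cost by bounded targets, with a bound that does not depend on the size of the network.

Several ingredients are borrowed. Workload relaxations come from \cite{Harrison1988,Harrison1997}, and periodic review with safety stocks from \cite{Harrison1996,Maglaras2000}. Nested simulation of bounded depth was used to avoid the curse of dimensionality in finite-horizon problems with exogenous noise in \cite{Chen2018,Lan2021,Cetin2025}. The last of these evaluates gradient steps on demand, as we do. The new part is the reduction of long-run average network control to such a computation, in both directions and uniformly in the size of the network.

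\section{Preliminaries}

For a vector $x$ we write $|x|$ for the one-norm and $\|x\|_2$ for the Euclidean norm. Inequalities, maxima and positive parts of vectors are coordinatewise. We let $\one$ be a vector of ones and $e_k$ be the $k$th unit vector.

\subsection{Queueing networks with long-run average costs}

We consider an open network with $K$ job classes, partitioned among single-server stations. Class $k$ has Poisson arrivals at rate $\lambda_k\ge0$, exponential service requirements with rate $\mu_k$, and holding cost $c_k$. After service a class $k$ job joins class $l$ with probability $P(k,l)$, and otherwise leaves. We let $A$ be the station--class incidence matrix and $X(t)$ be the vector of queue lengths, with $X(0)=0$.

A policy $\pi$ chooses an effort vector $u(t)\ge0$ with $Au(t)\le\one$, and a nonempty class $k$ completes jobs at rate $\mu_ku_k(t)$. Fractional efforts play the role of randomized actions in the uniformized MDP of \cite{Dai2022}. A policy may use the entire observed history of the network and private randomness, and it may idle. We define
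\[
\eta^\pi:=\limsup_{T\to\infty}\frac1T\int_0^T\E[c\cdot X(t)]\,dt,\qquad \eta^*:=\inf_\pi\eta^\pi .
\]
We let $R:=(I-P^T)\operatorname{diag}(\mu)$, $\rho:=R^{-1}\lambda$ and $M:=AR^{-1}$. Thus $\rho_k$ is the load of class $k$, and $(Mx)_j$ is the expected remaining work for station $j$ in state $x$. The spare capacity of station $j$ is $\delta_j:=1-(A\rho)_j$. Throughout, $\delta>0$ is a number such that $\delta_j\ge\delta$ for all $j$.

For an integer $\kappa\ge2$ we call the network \emph{$\kappa$-regular} if
\begin{enumerate}
\item[(i)] no job receives more than $\kappa$ services, that is, $P^\kappa=0$;
\item[(ii)] all $\mu_k$, $\rho_k$, $c_k$ and all nonzero $P(k,l)$ belong to $[1/\kappa,1]$.
\end{enumerate}
Routes may revisit stations. The graph that joins two stations when a job can move between them is not restricted further. It may be a grid or an expander, for example. Distances below refer to this graph.

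All networks in this paper are $\kappa$-regular. The letter $C$ denotes positive constants that depend only on $\kappa$ and may change from line to line. A station has at most $\kappa$ classes, and a class has at most $\kappa$ successors. Since $\lambda_l+\sum_k\mu_k\rho_kP(k,l)=\mu_l\rho_l\le1$, a class has at most $\kappa^3$ predecessors. Hence $R$, $R^{-1}$ and $M$ have at most $C$ nonzero entries in each row and column. We fix $C_0=C_0(\kappa)\ge1$ that bounds their absolute row and column sums, and therefore their Euclidean operator norms. The matrices $R^{-1}$ and $M$ are nonnegative.

\begin{lemma}\label{lem:scale}
The optimal cost satisfies $C^{-1}\sum_j1/\delta_j\le\eta^*\le\kappa K/\delta$.
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:scale}}]
The constant efforts $u_k=\rho_k+\delta/\kappa$ give a Jackson network with mean queue lengths $\rho_k/(u_k-\rho_k)\le\kappa/\delta$.

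For the lower bound we draw the route and service requirements of each job when it arrives. Under any policy, the unfinished work for station $j$ in the whole network is at least the workload of an $M/G/1$ queue that receives all of a job's work for $j$ on arrival. This queue has load $1-\delta_j\ge1/\kappa$ and arrival rate at most $1$. By the Pollaczek--Khinchine formula its limiting mean workload is at least $(1-\delta_j)^2/(2\delta_j)$. By memorylessness the mean unfinished work is $\E(MX(t))_j$. Finally, $|MX|\le C\,c\cdot X$.
\end{proof}

\subsection{Review periods and noise}

We use an accuracy parameter $\alpha>0$, always assumed smaller than a threshold that depends only on $\kappa$. We set
\begin{equation}\label{eq:par}
h:=\alpha^3,\qquad B:=\alpha^{-a_0},\qquad \Gamma:=B\alpha^{-5},\qquad\text{and assume}\quad\delta\le(\alpha/\Gamma)^2 .
\end{equation}
The exponent $a_0=a_0(\kappa)\ge3$ is chosen in Section \ref{sec:lower}. Time is divided into periods of length $\Delta:=h/\delta^2$, and queue lengths are multiplied by $\delta$. In these units the spare capacity of station $j$ in one period is $b_j:=h\delta_j/\delta\ge h$.

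The possible jumps $v$ of $X$ are $e_k$, $e_l-e_k$ and $-e_k$. If effort $u$ is applied to nonempty classes, their rates $\nu_v(u)$ are $\lambda_k$, $\mu_ku_kP(k,l)$ and $\mu_ku_k(1-\sum_lP(k,l))$. We discard jumps whose rate is identically zero, which leaves at most $CK$ of them. Note that $\sum_vv\,\nu_v(u)=R(\rho-u)$.

We let $N_v(t)$ count the jumps of type $v$ during the first $t$ time units of a period, and $\Lambda_v(t)$ be its compensator. The \emph{noise} of the period is
\[
m(t):=\delta\sum_vv\,\big(N_v(t)-\Lambda_v(t)\big),\qquad m:=m(\Delta).
\]
The \emph{nominal law} is the law of $m$ when the $N_v$ are independent Poisson processes with rates $\nu_v(\rho)$.

Suppose that $f\in\R^K$ and $|f|\le1/\delta$. The jumps of $f\cdot m(t)$ are at most $1$ in absolute value, and $\sum_v\nu_v(u)(f\cdot v)^2\le C|f|^2$. Since $e^x-1-x\le x^2$ on $[-1,1]$, the process $\exp(f\cdot m(t)-C\delta^2t|f|^2)$ is a supermartingale. In particular, conditionally on the past,
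\begin{equation}\label{eq:mgf}
\E\, e^{f\cdot m}\le e^{Ch|f|^2},\qquad \E(f\cdot m)^2\le Ch|f|^2 .
\end{equation}

For a sequence $x=(x_t)_{t\ge1}$ and $\theta>0$ we define
\[
H_n^\theta(x):=\max_{0\le l\le i\le n}\Big(\sum_{t=l+1}^ix_t-\theta(n-l)\Big)\ \ge0 .
\]

\begin{lemma}\label{lem:max}
Let $x$ be a real adapted sequence and $\sigma>0$. Suppose that $\E[e^{x_t/\sigma}\mid\text{past}]\le e^{\theta/(2\sigma)}$ for all $t$. Then for all $n$ and $s\ge0$,
\[
\E H_n^\theta(x)\le2\sigma\log(1+2\sigma/\theta),\qquad
\E\big(H_n^\theta(x)-s\big)^+\le\sigma(1+2\sigma/\theta)^2e^{-s/\sigma}.
\]
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:max}}]
Replacing the maximum by a sum, we get
\[
\E e^{H_n^\theta(x)/\sigma}\le\sum_{r\ge0}(r+1)e^{-r\theta/(2\sigma)}\le(1+2\sigma/\theta)^2 .
\]
The claims follow from Jensen's inequality and from $y^+\le\sigma e^{y/\sigma}$.
\end{proof}

\subsection{Plans}

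Suppose that a period has noise $\zeta$ and that we want to move the scaled state from $x$ to $x'$. The capacity that is missing at each station is the positive part of the \emph{deficit}
\[
d(x,\zeta,x'):=M(x+\zeta-x')-b .
\]
We penalize deficits by the convex function $\phi(t):=\max_{0\le p\le\Gamma}\big(pt-\alpha p^2/(2\Gamma^2)\big)$. It satisfies
\begin{equation}\label{eq:phi}
\Gamma t^+-\alpha\le\phi(t)\le\Gamma t^+,\qquad 0\le\phi'\le\Gamma,\qquad \phi'\text{ is }(\Gamma^2/\alpha)\text{-Lipschitz}.
\end{equation}
The loss of one period is $\ell(x,\zeta,x'):=c\cdot x'+\sum_j\phi\big(d_j(x,\zeta,x')\big)$.

We let $(\zeta_n)_{n\in\mathbb Z}$ be independent vectors with the nominal law. A \emph{plan} is a measurable map $z$ from noise histories to $[0,B]^K$. Its target at time $n$ is $z_n:=z(\ldots,\zeta_{n-1},\zeta_n)$. Plans form a convex subset of the Hilbert space with inner product $\langle z,\tilde z\rangle:=\E[z_0\cdot\tilde z_0]$ and norm $\|\cdot\|$. The cost of a plan is
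\[
F(z):=\E\,\ell(z_{-1},\zeta_0,z_0).
\]
The role of the advantage function is played by
\begin{equation}\label{eq:G}
G^z:=c+M^T\big(\E[p_1\mid\zeta_t,\ t\le0]-p_0\big),\qquad p_n:=\phi'\big(d(z_{n-1},\zeta_n,z_n)\big).
\end{equation}

\section{Size-Free Policy Improvement Bounds}

For a finite unichain MDP, Corollary 1 in \cite{Dai2021} bounds the change in average performance by the expected advantage and a total variation penalty. The penalty is proportional to an ergodicity coefficient of the new policy. Even for one queue this coefficient grows without bound with the buffer size. We seek a penalty coefficient that is the same for all $\kappa$-regular networks, and a reverse inequality that involves $\eta^*$.

The next two lemmas connect plans with policies. They are proved in Sections \ref{sec:upper} and \ref{sec:lower}.

\begin{lemma}\label{lem:upper}
There is a control rule with the following properties. At the end of period $n\ge1$ it outputs a vector $\zeta_n$ that has the nominal law and is independent of everything before that period. It then accepts a target $z_n\in[0,B]^K$ and sets the efforts for the next period, using $CK$ operations and communication over distance $C$. For any nonanticipating targets $z_0,z_1,\ldots$ the resulting policy $\pi$ satisfies
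\[
\delta\eta^\pi\le\limsup_{T\to\infty}\frac1T\sum_{n=1}^T\E\Big[c\cdot z_n+\Gamma\,\big|d(z_{n-1},\zeta_n,z_n)^+\big|\Big]+C\alpha^{1/3}K .
\]
\end{lemma}

We let $\pi(z)$ be the policy that takes its targets from the plan $z$, with $\zeta_n$ simulated for $n\le0$. By (\ref{eq:phi}),
\begin{equation}\label{eq:upper}
\delta\eta^{\pi(z)}\le F(z)+C\alpha^{1/3}K .
\end{equation}

\begin{lemma}\label{lem:lower}
The exponent $a_0=a_0(\kappa)$ can be chosen so that $\inf_zF(z)\le\delta\eta^*+C\alpha K$.
\end{lemma}

Together they give the improvement bound. We set $L:=4C_0^2\Gamma^2/\alpha$, which depends only on $\kappa$ and $\alpha$.

\begin{theorem}\label{thm:bound}
For any two plans $z$ and $\tilde z$,
\begin{equation}\label{eq:smooth}
0\le F(\tilde z)-F(z)-\langle G^z,\tilde z-z\rangle\le\frac L2\|\tilde z-z\|^2 .
\end{equation}
Consequently, the average costs in the network satisfy
\begin{align*}
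\delta\eta^{\pi(\tilde z)}&\le F(z)+\langle G^z,\tilde z-z\rangle+\frac L2\|\tilde z-z\|^2+C\alpha^{1/3}K,\\
\delta\eta^*&\ge F(z)+\inf_{z'}\,\langle G^z,z'-z\rangle-C\alpha K .
\end{align*}
\end{theorem}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:bound}}]
We put $y:=\tilde z-z$. The deficit at time $0$ changes by $M(y_{-1}-y_0)$. By convexity and (\ref{eq:phi}),
\[
0\le F(\tilde z)-F(z)-\E\big[c\cdot y_0+p_0\cdot M(y_{-1}-y_0)\big]
\le\frac{\Gamma^2}{2\alpha}\E\|M(y_{-1}-y_0)\|_2^2\le\frac L2\|y\|^2 .
\]
Stationarity gives $\E[p_0\cdot My_{-1}]=\E[p_1\cdot My_0]$, so the linear term is $\langle G^z,y\rangle$. The two remaining inequalities follow from (\ref{eq:upper}) and Lemma \ref{lem:lower}.
\end{proof}

The upper bound in Theorem \ref{thm:bound} can be minimized separately for each history. Starting from $z^0:=0$, this gives the improvement step
\begin{equation}\label{eq:step}
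z^{i+1}:=\operatorname{clip}_{[0,B]}\big(z^i-G^{z^i}/L\big).
\end{equation}

The following theorem is our main result. An operation is an arithmetic operation, a comparison, or a draw of a Poisson or binomial variable.

\begin{theorem}\label{thm:main}
For every $\kappa$ there is a constant $a$ with the following property. Let $0<\epsilon\le1/2$ and $0<\delta\le\epsilon^a$. Consider any $\kappa$-regular network with $K$ classes and station loads at most $1-\delta$. Then at most $\epsilon^{-a}$ steps (\ref{eq:step}), evaluated by simulation, define a randomized policy $\pi$ with
\[
\eta^\pi\le\eta^*+\epsilon K/\delta .
\]
The policy sets its efforts once per period. Each review takes at most $K\exp(\epsilon^{-a})$ operations, and in each review a station needs data only from stations within distance $\epsilon^{-a}$.
\end{theorem}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
We first use the standard proximal gradient argument \cite{Beck2009}. The plan $z^{i+1}$ minimizes the $L$-strongly convex function $F(z^i)+\langle G^{z^i},\cdot-z^i\rangle+\frac L2\|\cdot-z^i\|^2$. Using both sides of (\ref{eq:smooth}), we get for every plan $z$
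\[
F(z^{i+1})\le F(z)+\frac L2\big(\|z-z^i\|^2-\|z-z^{i+1}\|^2\big).
\]
The choice $z=z^i$ shows that $F(z^i)$ is nonincreasing. We sum over $i<N:=\lceil LB^2/\alpha\rceil$ and use $\|z\|^2\le B^2K$. By Lemma \ref{lem:lower},
\begin{equation}\label{eq:N}
F(z^N)\le\inf_zF(z)+\alpha K\le\delta\eta^*+C\alpha K .
\end{equation}

The plan $z^N$ is never stored. By induction, $z^i$ depends only on the last $i$ noise vectors, and we estimate it at a given history recursively. For $i=0$ we return $0$. For $i\ge1$ we draw $V$ independent nominal vectors. We then estimate $z^{i-1}$ at $V+2$ histories: the given one, the given one without its last entry, and its $V$ extensions by one drawn vector. We substitute the estimates in (\ref{eq:G}) and (\ref{eq:step}), with the average over the $V$ extensions in place of the conditional expectation.

We let $\mathrm{err}_i$ be the supremum over histories of the root mean square Euclidean error. The recursive errors change $p_0$, and each sampled $p_1$, by at most $2C_0(\Gamma^2/\alpha)\,\mathrm{err}_{i-1}$ in root mean square. The sampling error of the average is at most $\Gamma\sqrt{K/V}$. Therefore
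\[
\mathrm{err}_i\le\mathrm{err}_{i-1}+\frac{C_0}{L}\Big(\frac{4C_0\Gamma^2}{\alpha}\,\mathrm{err}_{i-1}+\Gamma\sqrt{K/V}\Big)\le2\,\mathrm{err}_{i-1}+\sqrt{K/V}.
\]
With $V:=\lceil4^N\Gamma^2/\alpha^2\rceil$, the expected one-norm error in $z^N$ is at most $\sqrt K\,\mathrm{err}_N\le\alpha K/\Gamma$.

We feed these estimates, which lie in $[0,B]^K$, to the rule of Lemma \ref{lem:upper}. The estimation errors add at most $C\alpha K$ to its bound. By (\ref{eq:phi}) and (\ref{eq:N}), we get $\delta\eta^\pi\le\delta\eta^*+C\alpha^{1/3}K$. We take $\alpha$ to be the minimum of $\epsilon^4$ and a small constant, so that $C\alpha^{1/3}\le\epsilon$.

The quantities $B$, $\Gamma$, $L$ and $N$ are bounded by powers of $1/\epsilon$. So (\ref{eq:par}) holds when $\delta\le\epsilon^a$ and $a$ is large. A review makes at most $(V+2)^{N+1}$ calls, each of which costs $CK$ operations. Each level of the recursion extends the range of dependence by a distance of at most $C$. The stated bounds follow after increasing $a$.
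\end{proof}

Since $\delta$ is only a lower bound on the spare capacities, Theorem \ref{thm:main} applies to every $\kappa$-regular network with loads below one. It gives a gap of at most $\epsilon K/\min_j\delta_j+\epsilon^{1-a}K$. With many bottlenecks the guarantee is multiplicative.

\begin{corollary}\label{cor:ptas}
In Theorem \ref{thm:main}, suppose that at least a fraction $1/\kappa$ of the stations have load at least $1-\kappa\delta$. Then, with a larger $a=a(\kappa)$, the policy satisfies $\eta^\pi\le(1+\epsilon)\eta^*$.
\end{corollary}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:ptas}}]
There are at least $K/\kappa$ stations, so Lemma \ref{lem:scale} gives $\eta^*\ge K/(C\delta)$. We apply Theorem \ref{thm:main} with $\epsilon/C$ in place of $\epsilon$.
\end{proof}

\section{From Plans to Policies}\label{sec:upper}

A small total deficit does not by itself imply stability, because it may be concentrated on a few stations. The rule below keeps an account $q$ of the work that each station owes. It also keeps a slowly released reserve $\beta$ that protects downstream classes from this debt.

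\begin{proof}[\textbf{Proof of Lemma \ref{lem:upper}}]
\emph{Step 1: the rule.} In period $n$ the controller holds an effort vector $u_n$ fixed, with $u_1=\rho$. Effort assigned to an empty class is wasted. While class $k$ is empty, the controller simulates its service events at the rates $\nu_v(u_n)$. These events move no job. In this proof $N_v$ counts both real and simulated events. Given the past, the $N_v$ are then independent Poisson processes with rates $\nu_v(u_n)$. We let $m_n(t)$ be their noise and $m_n:=m_n(\Delta)$.

At the end of the period the controller thins each count, or adds an independent Poisson variable to it, so that its mean becomes $\nu_v(\rho)\Delta$. The centered and scaled result is $\zeta_n$. It has the nominal law and is independent of the past. We also define
\[
\bar m_n:=\operatorname{clip}_{[-\alpha,\alpha]}(m_n),\qquad o_{n,k}:=\Big(\sup_{t\le\Delta}|m_{n,k}(t)|-\alpha\Big)^+ .
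\]

We choose one class at each station and let $S$ be the matrix that places a station's coordinate on that class. Then $MRS=I$. We let $Q$ be the entrywise absolute value of $RS$ and put $\theta:=\alpha h/(2C_0)$. Starting from $q_0=0$ and $\beta_0=r_0=0$, the controller computes
\begin{align*}
D_n&:=(1-\alpha)(z_{n-1}-z_n)+\bar m_n+\theta\one,\\
q_n&:=(q_{n-1}+MD_n-b)^+,\\
\beta_n&:=\max\{\beta_{n-1}+2o_n-\theta\one,\ Qq_n\},\\
r_n&:=RS(q_n-q_{n-1})-D_n,\\
u_{n+1}&:=\rho-(\delta/h)R^{-1}r_n .
\end{align*}
All these operations are local, and there are at most $CK$ of them.

\emph{Step 2: feasibility.} We have $-Mr_n=MD_n-(q_n-q_{n-1})\le b$, which is equivalent to $Au_{n+1}\le\one$. Each coordinate of $MD_n$ is at most $3C_0B$ in absolute value. If $b_j\ge3C_0B$, then $q_{n,j}=0$ for all $n$. Otherwise $q_{n,j}$ changes by at most $6C_0B$ per period. By (\ref{eq:par}),
\begin{equation}\label{eq:close}
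\|u_{n+1}-\rho\|_\infty\le CB\delta/h\le\alpha^2 .
\end{equation}
Since $\rho_k\ge1/\kappa$, this shows that $u_{n+1}\ge0$.

\emph{Step 3: an envelope.} We put $Y_n:=(1-\alpha)z_n+RSq_n+\beta_n$. It is nonnegative because $\beta_n\ge Qq_n$. For $n\ge1$,
\begin{equation}\label{eq:Y}
Y_n-r_n=(1-\alpha)z_{n-1}+RSq_{n-1}+\beta_n+\bar m_n+\theta\one\ \ge\ Y_{n-1}+2o_n+\bar m_n\ \ge\ -\alpha\one .
\end{equation}
For $n\ge0$ and $0\le t\le\Delta$ we define
\[
Z_n(t):=2\alpha\one+o_{n+1}+Y_n-(1-t/\Delta)r_n+m_{n+1}(t).
\]
We claim that $\delta X(n\Delta+t)\le Z_n(t)$ on every sample path.

First, $Z_n(t)\ge0$. Indeed, $Y_n-(1-t/\Delta)r_n\ge-\alpha\one$ by (\ref{eq:Y}), and $o_{n+1}+m_{n+1}(t)\ge-\alpha\one$. Next, $r_n=\delta\Delta R(\rho-u_{n+1})$, so $Z_n(t)=Z_n(0)+\delta\sum_vvN_v(t)$. A real event moves $\delta X$ and $Z_n$ by the same vector. A simulated event of class $k$ leaves $X$ unchanged and lowers only coordinate $k$ of $Z_n$, where $X_k=0$. So the claimed inequality is preserved within a period. It holds at time $0$. It passes to the next period because $m_{n+1}\le\bar m_{n+1}+o_{n+1}$ and (\ref{eq:Y}) give $Z_n(\Delta)\le Z_{n+1}(0)$.

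We now apply the maximal inequality to the supermartingale preceding (\ref{eq:mgf}), with $f=\pm\alpha^{-3/2}e_k$. Conditionally on the past, $\Prob(o_{n,k}>x)\le C\exp(-\alpha^{-1/2}-x\alpha^{-3/2})$ for $x\ge0$. Hence
\begin{equation}\label{eq:o}
\E\big[e^{o_{n,k}/\alpha}\mid\text{past}\big]\le1+Ce^{-\alpha^{-1/2}} .
\end{equation}
We average $c\cdot Z_n(t)$ over the period and use (\ref{eq:mgf}), (\ref{eq:o}) and the identity in (\ref{eq:Y}). For $n\ge1$ this gives
\begin{equation}\label{eq:period}
\frac\delta\Delta\int_{n\Delta}^{(n+1)\Delta}\E[c\cdot X(t)]\,dt
\le\tfrac12\E[c\cdot(z_{n-1}+z_n)]+C\,\E\big[|q_{n-1}|+|q_n|+|\beta_n|\big]+C\alpha K .
\end{equation}

\emph{Step 4: the size of the accounts.} We write $d_n:=d(z_{n-1},\zeta_n,z_n)$ and $g_n:=M(\bar m_n-(1-\alpha)\zeta_n)$. Then
\[
MD_n-b=(1-\alpha)d_n+g_n+\theta M\one-\alpha b\le(1-\alpha)d_n+g_n-\theta\one .
\]
We put $\theta':=\theta/(6C_0)$ and $\bar q_n:=\max_{i\le n}\big(q_i-3\theta'(n-i)\one\big)$. Unrolling the recursions for $q$ and $\beta$, we obtain
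\begin{equation}\label{eq:unroll}
q_n\le\bar q_n\le H_n^{\theta'}(g)+H_n^{2\theta'}(d),\qquad \beta_n\le Q\bar q_n+H_n^{\theta/2}(2o).
\end{equation}

We decompose $g_n=\alpha M\zeta_n+M(m_n-\zeta_n)+M(\bar m_n-m_n)$. The vector $m_n-\zeta_n$ is formed from independent centered Poisson counts with means $|\nu_v(u_n)-\nu_v(\rho)|\Delta$. By (\ref{eq:close}) it satisfies (\ref{eq:mgf}) with $\alpha^2h$ in place of $h$. The third term is at most $Mo_n$. For $\sigma=\alpha^{1/2}$, H\"older's inequality, (\ref{eq:mgf}) and (\ref{eq:o}) give
\[
\log\E[e^{g_{n,j}/\sigma}\mid\text{past}]\le C\alpha^4+Ce^{-\alpha^{-1/2}}\le\theta'/(2\sigma).
\]
So Lemma \ref{lem:max} applies to $g$. By (\ref{eq:o}) it also applies to $2o$ with the same $\sigma$. Each coordinate of $H_n^{\theta'}(g)$ and of $H_n^{\theta/2}(2o)$ therefore has mean at most $C\alpha^{1/2}\log(1/\alpha)\le\alpha^{1/3}$.

It remains to bound $H_n^{2\theta'}(d)$. The deficits telescope:
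\[
\sum_{t=l+1}^id_t\le C_0B\one+\sum_{t=l+1}^iM\zeta_t .
\]
We let $n_0:=\lceil(C_0+1)B/\theta'\rceil\le CB\alpha^{-4}$ and use this inequality when $n-l>n_0$. Then
\[
H_n^{2\theta'}(d)\le\sum_{(n-n_0)^+<t\le n}d_t^++\big(H_n^{\theta'}(M\zeta)-B\one\big)^+ .
\]
Lemma \ref{lem:max} applies to $M\zeta$ with $\sigma=\alpha^{-2}$. Since $B\ge\alpha^{-3}$, each coordinate of the last term has mean at most $\alpha$. From (\ref{eq:unroll}) we conclude that
\[
\E\big[|q_n|+|\beta_n|\big]\le C\sum_{(n-n_0)^+<t\le n}\E|d_t^+|+C\alpha^{1/3}K .
\]
We substitute this in (\ref{eq:period}) and average over $n$. Each $\E|d_t^+|$ receives total weight at most $Cn_0\le\Gamma$, which proves the lemma.
\end{proof}

\section{From Policies to Plans}\label{sec:lower}

A good policy has bounded scaled queues only on average. A fixed share of its cost could come from a few very long queues. Clipping those queues would create deficits that are too expensive, so we remove them more carefully.

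\begin{proof}[\textbf{Proof of Lemma \ref{lem:lower}}]
We fix a policy $\pi$ with $\delta\eta^\pi\le\delta\eta^*+\alpha$. We start the periods at an independent time $t_0$, uniform on $[0,\Delta]$, and put
\[
x_n:=\delta X(t_0+n\Delta),\qquad y_n:=R^{-1}x_n,\qquad w_n:=Ay_n=Mx_n .
\]
For a sequence of random variables we write $\av[f_n]$ for the limit of $T^{-1}\sum_{n=1}^T\E f_n$ along a fixed free ultrafilter. This functional is linear and monotone, and it is shift invariant on bounded sequences. We have $\av[c\cdot x_n]\le\delta\eta^\pi$, so $\av[|x_n|]\le CK$ by Lemma \ref{lem:scale}.

We let $T_n$ be the vector of service times actually received in period $n$, and $m_n$ be the noise of that period. We put $\xi_n:=Mm_n$. Since $AT_n\le\Delta\one$,
\begin{equation}\label{eq:dyn}
x_n-x_{n-1}=\delta R(\rho\Delta-T_n)+m_n,\qquad w_n\ge w_{n-1}+\xi_n-b .
\end{equation}
Given a level $s\ge1/\alpha$, Steps 1 and 2 construct an adapted process $x_n'$ with $0\le x_n'\le Cs\one$.

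\emph{Step 1: lowering the workloads.} At each station we put $\tilde w_0:=\min\{w_0,2s\}$ and
\[
\tilde w_n:=\min\Big\{3s,\ \max\big\{\min\{w_n,2s\},\ \tilde w_{n-1}+\xi_n-b\big\}\Big\}.
\]
By induction and (\ref{eq:dyn}), $\min\{w_n,2s\}\le\tilde w_n\le\min\{w_n,3s\}$. The idle time of this process is $\iota_n:=\tilde w_n-\tilde w_{n-1}-\xi_n+b$. It is negative only when the cap $3s$ is active.

We let $U_n:=\max_{l\le n}\sum_{t=l+1}^n(\xi_t-b)\le H_n^h(\xi)$. By induction $\tilde w_n\le2s+U_n$, and hence $(-\iota_n)^+\le(U_n-s)^+$. By (\ref{eq:mgf}), Lemma \ref{lem:max} applies with a constant $\sigma$. It gives
\begin{equation}\label{eq:iota}
\E(-\iota_{n,j})^+\le Ch^{-2}e^{-s/C}.
\end{equation}

At each station we cap the coordinates of $y_n$ at a common level, chosen so that the capped vector $\tilde y_n$ satisfies $A\tilde y_n=\tilde w_n$. We call class $k$ \emph{high} at time $n$ if $y_{n,k}>2s/\kappa$. If a coordinate at station $j$ is lowered, then $\tilde w_{n,j}\ge2s$, and the common level is at least $2s/\kappa$. Thus only high classes are lowered. From $(R\tilde y)_k=\mu_k\tilde y_k-\sum_l\mu_lP(l,k)\tilde y_l$ we obtain, with $C_1:=3C_0$:
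\begin{enumerate}
\item[(a)] $-C_1s\le(R\tilde y_n)_k\le3s$;
\item[(b)] $(R\tilde y_n)_k\ge x_{n,k}\ge0$ if $k$ is not high;
\item[(c)] $(R\tilde y_n)_k\le x_{n,k}$ if no predecessor of $k$ is high.
\end{enumerate}

\emph{Step 2: restoring nonnegativity.} We add batches of fluid to high classes and later drain them in the idle time $\iota$.

Among the stations that a class $k$ job can visit, including its own, we let $j(k)$ be one with the smallest $b_j$. For class $k$ we divide the indices $n\ge0$ into epochs of length $\tau_k:=\lceil C_3s/b_{j(k)}\rceil$, where $C_3$ is fixed below. At the first time in an epoch at which $k$ is high, we create a batch of $C_1s$ units in class $k$. The batch stays there for the rest of that epoch.

In each of the next $\kappa$ epochs of class $k$, the batch advances by one service. That is, its content $f\in\R_+^K$ at the start of the epoch is served and becomes $P^Tf$. Serving one unit of class $l$ takes work $1/\mu_l$, so a batch needs at most $\kappa C_1s$ work per epoch. It then disappears, because $P^\kappa=0$.

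At any time at most $C_2=C_2(\kappa)$ batches can need a given station. At time $n$ station $j$ offers each of them work $\iota_{n,j}^+/C_2$. Any work still undone at the last index of the epoch is done anyway, and we call it \emph{forced}. We set $C_3:=2\kappa C_1C_2+6$.

We let $\gamma_n\in\R_+^K$ be the total content of all batches and put $x_n':=R\tilde y_n+\gamma_n$. By (a) and (b), $0\le x_n'\le Cs\one$. The vector $M\gamma_n$ decreases only by the work done on batches, and $Mx_n'=\tilde w_n+M\gamma_n$. Therefore
\[
d_j(x'_{n-1},m_n,x_n')\le(-\iota_{n,j})^++(\text{forced work at station $j$ at time $n$}).
\]

Consider an epoch of class $k$ and a station $j$ that its batches can need. Then $\tau_kb_j\ge C_3s$. The idle times in this epoch sum to at least $\tau_kb_j-3s-\sum_n\xi_{n,j}$. So there is no forced work for these batches at $j$ unless $\sum_n\xi_{n,j}>\tau_kb_j/2$. Since $b_j\ge h$, Chernoff's bound and (\ref{eq:mgf}) show that this event has probability at most $e^{-\tau_kb_j/C}\le e^{-s/C}$. Together with (\ref{eq:iota}), this yields
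\begin{equation}\label{eq:def}
\E\big|d(x'_{n-1},m_n,x'_n)^+\big|\le C(h^{-2}+s)e^{-s/C}K .
\end{equation}

\emph{Step 3: the cost of the batches.} Every high class holds a batch. By (a) and (c),
\begin{equation}\label{eq:cost}
c\cdot x_n'\le c\cdot x_n-\kappa^{-1}|(x_n-3s\one)^+|+C|\gamma_n| .
\end{equation}
We define the nonincreasing function $\Psi(r):=\av[\,|(w_n-r\one)^+|\,]$. It satisfies $\Psi(0)\le CK$.

Suppose that a batch is created in class $k$ at time $n$, and write $j=j(k)$. The inequality $Ry_n\ge0$ implies $y_{n,l'}\ge\kappa^{-2}y_{n,l}$ whenever $P(l,l')>0$. Following a route from class $k$ to station $j$, we get $w_{n,j}\ge4s'$, where $s':=s\kappa^{-2\kappa}$.

For each integer $0\le t\le s'/b_j$, (\ref{eq:dyn}) gives $w_{n+t,j}\ge3s'+\sum_{i=1}^t\xi_{n+i,j}$. The sum has conditional mean zero and variance at most $Cht\le Cs'$. By Chebyshev's inequality, $w_{n+t,j}\ge2s'$ with conditional probability at least $1/2$. There are at least $\tau_k/C$ such times $n+t$, and they lie in the current epoch or the next one. Hence, for every epoch of class $k$,
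\[
\tau_k\,\Prob(\text{a batch is created in the epoch})\le C\sum_{n\text{ in this epoch or the next}}\Prob(w_{n,j(k)}\ge2s').
\]
A batch has mass at most $C_1s$ and lives for at most $(\kappa+1)\tau_k$ periods. Each station equals $j(k)$ for at most $C$ classes. It follows that
\[
\av[|\gamma_n|]\le Cs\,\av\big[\#\{j:w_{n,j}\ge2s'\}\big]\le C\big(\Psi(s')-\Psi(2s')\big).
\]
Also $|(w_n-3C_0s\one)^+|\le C_0|(x_n-3s\one)^+|$. Substituting both bounds in (\ref{eq:cost}), we find constants $C_4,C_5\ge2$, depending only on $\kappa$, such that
\begin{equation}\label{eq:hole}
\av[c\cdot x_n']-\av[c\cdot x_n]\le C_5\big(\Psi(s/C_4)-\Psi(C_4s)\big)-C_5^{-1}\Psi(C_4s).
\end{equation}

\emph{Step 4: choice of the level.} We use the hole-filling idea of \cite{Widman1971}. We put $s_i:=C_4^{2i+1}/\alpha$ and $\Psi_i:=\Psi(C_4^{2i}/\alpha)$. If the right-hand side of (\ref{eq:hole}) is positive for $s=s_i$, then $\Psi_{i+1}\le\Psi_i\,C_5^2/(C_5^2+1)$.

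We take $i_0:=\lceil C\log(1/\alpha)\rceil$ with $C$ large. Either the right-hand side is nonpositive for some $i<i_0$, or it is at most $C_5\Psi_{i_0}\le\alpha K$ for $i=i_0$. In both cases there is a level $s\in[\alpha^{-1},\alpha^{-C}]$ with
\begin{equation}\label{eq:level}
\av[c\cdot x_n']\le\delta\eta^\pi+\alpha K .
\end{equation}
We fix this level. We choose $a_0=a_0(\kappa)\ge3$ so large that $x_n'\in[0,B]^K$ for every level in this range. Nothing in Steps 1--4 depended on the value of $a_0$. Since $\Gamma$ is a fixed power of $1/\alpha$, the right-hand side of (\ref{eq:def}) is at most $\alpha K/\Gamma$.

\emph{Step 5: passing to nominal noise.} We use Meyer's time-change theorem, see \cite{Brown1988}. It concerns counting processes that have no common jumps and whose compensators are continuous and tend to infinity. When each is run on the clock of its own compensator, they become independent unit Poisson processes, independent of the initial $\sigma$-field.

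We continue the counting processes $N_v$ of period $n$ beyond time $\Delta$ by auxiliary independent unit Poisson processes. We stop each at the first time $t_v$ with $\Lambda_v(t_v)=\nu_v(\rho)\Delta$ and put
\[
\zeta_n:=\delta\sum_vv\,\big(N_v(t_v)-\Lambda_v(t_v)\big).
\]
We let $\mathcal G_n$ be generated by $t_0$, the history up to the end of period $n$, and the auxiliary processes of periods $1,\ldots,n$. Then $\zeta_n$ has the nominal law, is $\mathcal G_n$-measurable, and is independent of $\mathcal G_{n-1}$.

The increment of $N_v-\Lambda_v$ between the bounded stopping times $t_v$ and $\Delta$ has second moment $\E|\Lambda_v(t_v)-\Lambda_v(\Delta)|$. These second moments sum to at most $\E|T_n-\rho\Delta|$. By (\ref{eq:dyn}) and (\ref{eq:mgf}), the latter is at most $C\delta^{-1}(K+\E|x_{n-1}|+\E|x_n|)$. The Cauchy--Schwarz inequality over the $CK$ jump types gives
\[
\E|\zeta_n-m_n|\le C\delta\sqrt{K\,\E|T_n-\rho\Delta|}\le C\sqrt\delta\,\big(K+\E|x_{n-1}|+\E|x_n|\big).
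\]
By (\ref{eq:par}), $\Gamma\av[|\zeta_n-m_n|]\le C\alpha K$. Combining this with (\ref{eq:phi}), (\ref{eq:def}) and (\ref{eq:level}), we obtain
\begin{equation}\label{eq:loss}
\av\big[\ell(x'_{n-1},\zeta_n,x_n')\big]\le\delta\eta^*+C\alpha K .
\end{equation}

\emph{Step 6: a stationary plan.} We write $\E[x_n'\mid\zeta_1,\ldots,\zeta_n]=f_n(\zeta_1,\ldots,\zeta_n)$ and let $z^{(n)}$ be the plan that applies $f_n$ to the last $n$ entries of the history. Since $\zeta_n$ is independent of $\mathcal G_{n-1}$, we have $\E[x'_{n-1}\mid\zeta_1,\ldots,\zeta_n]=f_{n-1}(\zeta_1,\ldots,\zeta_{n-1})$. The loss $\ell$ is jointly convex in its first and third arguments, so
\[
\E\,\ell\big(z^{(n-1)}_{-1},\zeta_0,z^{(n)}_0\big)\le\E\,\ell(x'_{n-1},\zeta_n,x_n').
\]
The plan $\bar z:=T^{-1}\sum_{n=1}^Tz^{(n)}$ differs from $T^{-1}\sum_{n=1}^Tz^{(n-1)}$ by at most $B/T$ in each coordinate. Using convexity once more, we get
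\[
F(\bar z)\le\frac1T\sum_{n=1}^T\E\,\ell(x'_{n-1},\zeta_n,x_n')+\frac{C\Gamma BK}{T}.
\]
We let $T\to\infty$ along the ultrafilter and apply (\ref{eq:loss}).
\end{proof}

\section{Interpretation of $G^z$ and $L$}

The coordinate $p_{n,j}$ is the price of work at station $j$, and $(M^Tp_n)_k$ is the price of all the service that a class $k$ job still needs. By (\ref{eq:G}), $G^z_k$ compares the cost of holding such a job for one more period with the expected fall in this price. The step (\ref{eq:step}) raises the target where waiting is cheaper and lowers it elsewhere.

When a policy is described by action probabilities, changing one action alters the whole future trajectory. The ergodicity coefficient of \cite{Dai2021} measures how long this effect lasts. Changing one target alters only two consecutive deficits, at a bounded number of stations. This is why $L$ involves neither a mixing time nor a discount factor.

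Theorem \ref{thm:main} also has a structural meaning. In heavy traffic, stations that communicate over a bounded distance once per period do almost as well as a central controller that sees the whole network. This holds even on expanders, which cannot be cut into weakly interacting pieces.

The result has limits. The work per station is $\exp(\mathrm{poly}(1/\epsilon))$, with a degree that grows quickly with $\kappa$, so the scheme shows tractability and is not yet a practical method. It applies the penalized surrogate principle behind TRPO to targets, and it proves nothing about TRPO on action probabilities. We leave open the cases of routes whose length grows with the network and of a multiplicative guarantee at moderate loads.

\end{document}
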